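\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eol}{\textsc{End-of-Line}}

\title{Nearly Tight Conditional Lower Bounds for Approximate Equilibria
in Multi-Agent Influence Diagrams with Bounded Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a multi-agent influence diagram (MAID) has a clique tree with tables of
bounded size, each step of the continuation method of Blum, Shelton, and
Koller takes polynomial time. This paper shows how much the same structure can
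do for the total cost of finding an $\eps$-equilibrium, by any method. We
consider MAIDs of description length $L$ with perfect recall and normalized
payoffs, and we assume that the PPAD-complete problem \eol{} requires time
exponential in the memory used by its successor and predecessor programs.
Then, for every sufficiently small fixed $\eps$, time $L^{\Omega(1/\eps)}$ is
necessary even when the clique tree is a path with tables of constant size.
For every $a<2$, time $L^{\Omega(1/\eps^a)}$ is necessary on general clique
trees, with a table size depending only on $a$. Unconditional algorithms
running in time $(L/\eps)^{\widetilde O(1/\eps)}$ on paths and
$(L/\eps)^{O(1/\eps^2)}$ on trees show that the powers $1$ and $2$ cannot be
raised. The lower bounds rest on a construction in which a few pivotal agents
carry $\Omega(\log L)$ bits across a separator of constant size.
\end{abstract}

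\section{Introduction}

Structured representations make it possible to write down games with many
agents, and one hopes that they also make those games easier to solve. For
\emph{graphical games} this hope is partly realized. If the graph is a tree of
bounded degree and each agent has boundedly many actions, an
$\eps$-equilibrium can be found in time polynomial in the size of the game and
in $1/\eps$ (Kearns, Littman, \& Singh, 2001).

\emph{Multi-agent influence diagrams} (Koller \& Milch, 2001) add chance
variables and observations. Blum, Shelton, and Koller (2006; BSK hereafter)
showed how to exploit their fine-grained structure. If the MAID has a clique
tree whose tables have at most $d$ entries, then a step of the BSK
continuation method costs time polynomial in $d$ and in the length $L$ of the
input. BSK left the number of steps open. Behind that question is one that
does not depend on the method: how far does a small clique tree reduce the
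cost of reaching an equilibrium?

Exact equilibria are already hard to find in graphical games of constant
pathwidth (Elkind, Goldberg, \& Goldberg, 2006). Those games are easy to solve
approximately, however, so this result leaves room for an algorithm whose
running time on MAIDs with bounded cliques is a fixed polynomial in $L$ at
every fixed accuracy.

We show that there is no such algorithm if \eol{} is exponentially hard
(Hypothesis~\ref{hyp:exp}), and we nearly determine how the degree of the
polynomial must grow. For normalized MAIDs with perfect recall, and small
fixed $\eps$, the exponent of $L$ obeys the following bounds.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Clique tree & Lower bound (conditional) & Upper bound (every fixed $d$)\\
\hline
path & $\Omega(\eps^{-1})$, for some constant $d$
 & $O(\eps^{-1}\log^{2^d}(1/\eps))$\\
arbitrary & $\Omega(\eps^{-a})$, for each $a<2$ and some $d=d(a)$
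 & $O(\eps^{-2})$\\
\hline
\end{tabular}
\end{center}
Thus the shape of the clique tree, which does not enter the BSK bound for one
step, changes the power of $1/\eps$ in the exponent. Under the usual
exponential time hypothesis for PPAD, which allows logarithmic losses, we
obtain the same two thresholds for algorithms that take $\eps$ as input.

The hardness comes from something that a clique tree does not record: who owns
each utility node. An agent may be paid far from where it acts. Only a few
agents at a time can have a noticeable influence across a separator, but
\emph{which} agents these are depends on the strategy profile. We arrange
agents in long rows, each of which stores a number in unary. Only the agents
near the end of the tally are pivotal, and their distant payoffs move that end
to the correct place. Each row therefore transfers logarithmically many bits.
A path can support order $1/\eps$ rows at once, and a tree almost $1/\eps^2$.

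\subsection{Outline and Guide to Background Material}

Section~\ref{sec:maids} fixes our conventions for MAIDs, and
Section~\ref{sec:cplex} states the lower bounds. Section~\ref{sec:tally}
introduces tally circuits, an intermediate problem whose hardness is proved in
Appendix~\ref{app:proof}. Section~\ref{sec:games} turns these circuits into
MAIDs. Section~\ref{sec:upper} gives the algorithms and can be read directly
after Section~\ref{sec:maids}. Earlier work is discussed in
Section~\ref{sec:disc}, and Appendix~\ref{app:not} lists the notation. Apart
from the theorems of Brouwer and Kuhn and the PPAD-completeness of \eol, we
rely on one outside result. It is a bound on branching programs, used only in
the algorithm for paths.

\section{Multi-Agent Influence Diagrams}
\label{sec:maids}

\subsection{Representation and Payoffs}

A MAID is a directed acyclic graph of chance variables, decision variables,
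and utility nodes. Variables have finite domains with at least two values.
Each chance variable has a conditional probability distribution (CPD) given
its parents. Each decision variable belongs to an agent, who chooses its CPD.
Each utility node $U$ belongs to an agent, has no children, and is a function
of its parents. All tables are given explicitly with rational entries. An
agent's payoff is the expected sum of its utility nodes. A strategy profile is
an \emph{$\eps$-equilibrium} if no agent can gain more than $\eps$ by changing
its own CPDs. Throughout, $1/\eps\ge2$ is an integer.

Additive error requires a scale. Let $w_U=\max U-\min U$. The MAID is
\emph{normalized} if, for each agent, the numbers $w_U$ of its utility nodes
sum to at most $1$. Like BSK, we assume \emph{perfect recall}: each decision
of an agent has that agent's earlier decisions, and their parents, among its
own parents.

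\subsection{Clique Trees}

A \emph{clique tree} is a tree whose nodes are sets of chance and decision
variables, called cliques. Each variable lies in some clique together with its
parents. The parents of each utility node lie in some clique. The cliques
containing any one variable form a subtree. The \emph{separator} $S_e$ of an
edge $e$ is the intersection of its endpoints.

The \emph{clique size} $d$ is the largest number of joint assignments to a
clique. (BSK also place utility nodes in cliques, which at most squares $d$.)
A clique tree is supplied with the MAID, and $L$ is the length of the whole
input. Constants in asymptotic notation may depend on $d$.

\section{Computational Complexity}
\label{sec:cplex}

An instance of \eol{} consists of two maps $\mathsf S,\mathsf P$ on bit
strings of a fixed length. There is an edge $u\to v$ when $u\ne v$,
$\mathsf S(u)=v$, and $\mathsf P(v)=u$. The vertex $0$ has an outgoing edge
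and no incoming edge. A solution is any other vertex whose in-degree and
out-degree differ.

We take the maps to be straight-line programs, each instruction of which
writes an AND, OR, or NOT of memory bits into a memory bit. The \emph{width}
$n$ is the number of memory bits, including input and output, and
$\sigma\ge\max(n,2)$ is the length of the instance. Boolean circuits are the
special case in which no memory is reused. We use two alternative hypotheses
about deterministic algorithms.

\begin{hypothesis}\label{hyp:exp}
For some $c>0$, \eol{} cannot be solved in time $2^{cn}\sigma^{O(1)}$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:eth}
For every $\xi>0$, \eol{} cannot be solved in time $2^{O(\sigma^{1-\xi})}$.
\end{hypothesis}

The exponential time hypothesis for PPAD (Babichenko, Papadimitriou, \&
Rubinstein, 2016; Rubinstein, 2016) says that circuits of size $\sigma$
require time $2^{\widetilde\Omega(\sigma)}$. It implies
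Hypothesis~\ref{hyp:eth}. We do not know that it implies
Hypothesis~\ref{hyp:exp}, although its version without logarithmic factors
does. Our main reduction is unconditional.

\begin{theorem}\label{thm:main}
For every $a\in[1,2)$ there are constants $d$ and $C$ with the following
property. Let $\eps\le1/C$. From an \eol{} instance of width $n$ and length
$\sigma$ one can construct, in time
\[
 \bigl(\sigma\,2^{\eps^a n}\bigr)^{C},
\]
a normalized MAID with clique size at most $d$, such that any
$\eps$-equilibrium yields a solution of the instance in polynomial time. Every
agent has one binary decision, without parents. If $a=1$, the clique tree is a
path.
\end{theorem}

The proof occupies Sections~\ref{sec:tally} and~\ref{sec:games}.

\begin{corollary}\label{cor:main}
Fix $a\in[1,2)$. Consider finding an $\eps$-equilibrium in normalized MAIDs
with perfect recall and the clique size of Theorem~\ref{thm:main}, with the
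clique tree restricted to a path if $a=1$.
\begin{enumerate}
\item Under Hypothesis~\ref{hyp:exp}, there is $c'>0$ such that, for every
sufficiently small fixed $\eps$, no algorithm runs in time
$O(L^{c'/\eps^a})$.
\item Under Hypothesis~\ref{hyp:eth}, no algorithm runs in time
$2^{(1/\eps)^{O(1)}}L^{O(1/\eps^{a'})}$ with $0\le a'<a$.
\item No algorithm runs in time polynomial in $L$ and $1/\eps$, unless every
problem in PPAD can be solved in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm as in (1) solves \eol{} in time
$\sigma^{O(1)}2^{O((c'+\eps^a)n)}$, where the constant in the last exponent
depends only on $a$. This contradicts Hypothesis~\ref{hyp:exp} when $c'$ and
$\eps$ are small. For (2), take $1/\eps=\lceil\sigma^{\xi}\rceil$, with
$0<\xi<1/4$ so small that the first factor is $2^{O(\sqrt\sigma)}$. The
logarithm of the total time is then
$O(\sqrt\sigma+\sigma^{1-\xi(a-a')})$. For (3), take
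$1/\eps=\lceil C\rceil\sigma$.
\end{proof}

\section{Tally Circuits}
\label{sec:tally}

A \emph{tally circuit} has $T\ge2$ layers arranged in a cycle, so that layer
$T$ precedes layer $1$. Each layer has $k$ \emph{registers}, and each register
is a row of $Q\ge2$ \emph{cells}. Each cell has three \emph{inputs}. An input
is a cell of the preceding layer, the negation of such a cell, or one of the
constants $+$ and $-$.

Suppose that each cell is given a value in $\{+,-,\bot\}$. Negation exchanges
$+$ and $-$ and fixes $\bot$. The \emph{vote} of a cell is $+$ if at least two
of its inputs are $+$, is $-$ if at least two are $-$, and is $\bot$
otherwise. The assignment is a \emph{solution} if every register satisfies two
conditions.
\begin{itemize}
\item[(R1)] For some $j\in\{1,\dots,Q+1\}$, all cells before $j$ are $+$ and
all cells after $j+1$ are $-$.
\item[(R2)] For every $q$, if cells $1,\dots,q$ all have vote $+$, then they
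all have value $+$. If cells $q,\dots,Q$ all have vote $-$, then they all have
value $-$.
\end{itemize}
A register \emph{holds} the integer $u$ if its first $u$ cells are $+$ and the
others are $-$. A cell index below $1$ denotes the constant $+$, and an index
above $Q$ denotes the constant $-$.

\begin{example}\label{ex:push}
Suppose that register $X$ holds $u<Q/2$, and that $\beta$ is a cell of the
same layer representing a bit ($+$ for $1$ and $-$ for $0$). In a register of
the next layer, give cell $2q$ three copies of the input $X_q$, and give cell
$2q+1$ the inputs $X_q,X_{q+1},\beta$. The first $2u+\beta$ votes are $+$ and
the others are $-$. By \textup{(R2)}, the new register holds $2u+\beta$.
\end{example}

A small number of long registers can replace a large memory.

\begin{theorem}\label{thm:tally}
Given an \eol{} instance of width $n$ and length $\sigma$, and an integer
$1\le m\le n$, one can construct in time $(\sigma2^{n/m})^{O(1)}$ a tally
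circuit with $k=O(m)$ registers per layer. Any solution of the circuit yields
a solution of the instance in polynomial time. The implied constants are
absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\section{Tally Circuits as MAIDs}
\label{sec:games}

In this section every agent has one parentless decision with values $\pm1$,
and we identify a strategy with its mean. An agent's payoff is affine in its
own mean. If the slope is $s\ne0$ at an $\eps$-equilibrium, then the mean is
within $\eps/|s|$ of the sign of $s$.

Each register will produce a chance variable $Z\in\{\pm1\}$. The outputs of
layer $t$ are combined into a single chance variable $W_t\in\{\pm1\}$, called
its \emph{bus}. The bus depends only on agents and coins belonging to layer
$t$, and it depends on a register only through that register's output.

\subsection{Registers}

Fix a register of layer $t$. Cell $q$ is represented by an agent with decision
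$A_q$ and mean $x_q$. Out-of-range indices denote constants, as above.

A \emph{test of $x_q$ against $c$}, where $|c|\le1/2$, is a new agent with
decision $V$ and utility $V(A_q-c)/4$. At an $\eps$-equilibrium,
\begin{equation}\label{eq:test}
 |x_q-c|\ge\tfrac14\quad\Longrightarrow\quad
 |\E V-\operatorname{sign}(x_q-c)|\le16\eps .
\end{equation}

\paragraph{Payoffs of cells.}
Let $V_q$ test $x_{q-1}$ against $1/2$, and let $V'_q$ test $x_{q+1}$ against
$-1/2$. Let $Y_1,Y_2,Y_3$ be the signed decisions or constants that correspond
to the inputs of cell $q$. The agent for this cell receives
\begin{equation}\label{eq:cell}
 \frac1{16}\Bigl[A_q(1+V'_q)-2A_q(1-V_q)
   +\tfrac13W_tY_1+\tfrac13W_tY_2+\tfrac13W_tY_3\Bigr].
\end{equation}
Each of the five terms is a separate utility node. Their ranges sum to at most
$14/16$. The first two terms keep the register in unary form. The others
reward the agent for moving the bus in the direction of its vote.

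\paragraph{The output.}
We want the cells near the end of the tally to influence $Z$. A single test
cannot locate them, since it may err with probability of order $\eps$, and $Q$
is much larger than $1/\eps$. We amplify the tests with the tribes formula of
Ben-Or and Linial (1985).

Let $w=\lceil\log_2Q\rceil$. For each $q$, create $2^w$ groups of $w$ new
tests of $x_{q+2}$ against $0$. The \emph{flag} $F_q$ is on if all the members
of some group play $-1$. For $\eps\le1/32$, a test covered by
\eqref{eq:test} errs with probability at most $1/4$. Hence
\begin{equation}\label{eq:flag}
\begin{aligned}
 x_{q+2}\ge\tfrac14&\ \Longrightarrow\ \Pr(F_q\text{ on})\le2^w4^{-w}\le1/Q,\\
 x_{q+2}\le-\tfrac14&\ \Longrightarrow\
 \Pr(F_q\text{ on})\ge1-e^{-(3/2)^w}\ge1/2 .
\end{aligned}
\end{equation}
Nature scans $q=1,\dots,Q$. At each flag that is on, it stops with probability
$1/2$ and sets $Z=A_q$. If it never stops, $Z$ is a fair sign. Thus
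$\E Z=\sum_q\pi_qx_q$, where the stopping probabilities $\pi_q$ depend only on
the strategies of the tests.

\subsection{Characterization of Equilibria}

With everything outside a register fixed, $\E W_t$ is affine in $\E Z$. We
call its slope the \emph{gain} of the register. The gain is at most $1$.

\begin{lemma}\label{lem:decode}
Suppose that, at an $\eps$-equilibrium, every register has gain at least
$10^5\eps$. Give a cell the value $+$ if its mean is at least $3/4$, the value
$-$ if its mean is at most $-3/4$, and $\bot$ otherwise. This assignment
solves the tally circuit.
\end{lemma}

\begin{proof}
Fix a register with gain $\theta$, and note that $\eps\le10^{-5}$. Let
$\bar y_q$ be the average of the means of the three inputs of cell $q$. A vote
of $+$ implies $\bar y_q\ge1/6$, and a vote of $-$ implies $\bar y_q\le-1/6$.
The inputs belong to a different layer and so are independent of $W_t$. By
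\eqref{eq:cell}, the slope for cell $q$ is $s_q/16$, where
\[
 s_q=(1+\E V'_q)-2(1-\E V_q)+\theta\pi_q\bar y_q .
\]
The last term has absolute value at most $1$. Using \eqref{eq:test}, we obtain
two rules.
\begin{itemize}
\item If $x_{q-1}\le1/4$, then $s_q\le-1+32\eps\le-1/2$, so $x_q\le-3/4$.
\item If $x_{q-1}\ge3/4$ and $x_{q+1}\ge-1/4$, then $s_q\ge1-48\eps\ge1/2$, so
$x_q\ge3/4$.
\end{itemize}
Let $j\le Q+1$ be the first index with $x_j<3/4$. Then $x_{j+1}<-1/4$, by the
second rule if $j\le Q$ and by convention otherwise. Repeated use of the first
rule gives $x_q\le-3/4$ for all $q\ge j+2$. This proves (R1).

The scan makes independent attempts to stop. By \eqref{eq:flag}, an attempt
succeeds with probability at most $1/(2Q)$ when $q\le j-3$, and with
probability at least $1/4$ when $q\ge j-1$. No attempt succeeds with
probability above $1/2$. Therefore
\[
 \pi_q\ge\tfrac12\cdot\bigl(\tfrac12\bigr)^3\cdot\tfrac14=\tfrac1{64}
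 \qquad\text{for every cell }q\in\{j-1,j,j+1\}.
\]

Suppose that cells $1,\dots,q$ have vote $+$ but $j\le q$. Since
$x_{j-1}\ge3/4$, we have $s_j\ge\theta/384-32\eps\ge\theta/768$. By moving to
$+1$, cell $j$ would gain at least $\theta/(768\cdot16\cdot4)>\eps$, a
contradiction.

Finally, let $j'$ be the last index with $x_{j'}>-3/4$, so that
$j-1\le j'\le j+1$. Suppose that cells $q,\dots,Q$ have vote $-$ but
$j'\ge q$. Since $x_{j'+1}\le-3/4$, we have
$s_{j'}\le16\eps-\theta/384\le-\theta/768$. Moving to $-1$ gives the same
contradiction. This proves (R2).
\end{proof}

\subsection{Buses}

It remains to combine $k$ outputs $Z_1,\dots,Z_k$ so that all of them have
large gain.

\subsubsection{The Averaging Bus}

Let $O_1=Z_1$. For $j\ge2$, let $O_j$ equal $Z_j$ with probability $1/j$ and
$O_{j-1}$ otherwise, and put $W_t=O_k$. This is the averaging chain used by
Mau\'a, de Campos, and Zaffalon (2012). Every register has gain exactly $1/k$.

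\subsubsection{The Majority Bus}

Recursive majority gives a larger gain, but only if its inputs are nearly
unbiased. We add agents who remove the bias at every approximate equilibrium.

Fix an odd $b\ge3$, and let $\rho=2^{-(b-1)}\binom{b-1}{(b-1)/2}$ be the
probability that $b-1$ fair signs are tied. We have $\rho=1/2$ for $b=3$, and
increasing $b$ by $2$ multiplies $\rho$ by $b/(b+1)$. Induction gives
\begin{equation}\label{eq:rho}
 b\rho\ge\tfrac32,\qquad b\rho^2\le1,\qquad (b-1)\rho^2\ge\tfrac12 .
\end{equation}
Pad each layer with registers having constant inputs, so that $k=b^h$. For
each output $Z$, add an agent $B$ with utility $BB'/2$ and an agent $B'$ with
utility $B'(Z-B)/4$. Create a \emph{leaf} that equals $Z$ or $-B$, each with
probability $1/2$. Let $W_t$ be the root of the complete $b$-ary tree of
majority gates on these leaves.

\begin{lemma}\label{lem:maj}
If $\eps\le\rho^{h+1}/(24b)$, then at every $\eps$-equilibrium each register
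has gain at least $\rho^h/4$.
\end{lemma}

\begin{proof}
Put $\Delta=\E Z-\E B$ and $c=\E B'$, and suppose that $\Delta>0$. The
equilibrium condition for $B'$ gives $c\Delta\ge\Delta-4\eps$. If $c\le0$,
then $\Delta\le4\eps$. If $c>0$, the condition for $B$ gives
$2\eps\ge c(1-\E B)\ge c\Delta$, so $\Delta\le6\eps$. The case $\Delta<0$ is
symmetric. The leaves are thus independent signs whose means are at most
$3\eps$ in absolute value.

The mean of a majority gate is multilinear in the means of its inputs and
vanishes when they all vanish. Its derivative in one input is the probability
that the others are tied. If the input means are bounded by $\beta$, that
probability is within $b\beta$ of $\rho$, by coupling with fair signs. The
output mean is then bounded by $b\rho\beta(1+b\beta/\rho)$.

Put $\beta_l=6\eps(b\rho)^l$. By \eqref{eq:rho},
\[
 \sum_{l<h}\frac{b\beta_l}{\rho}\le\frac{12b\eps}{\rho}(b\rho)^h
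 \le\frac{12b\eps}{\rho^{h+1}}\le\frac12 .
\]
Inductively, the means at height $l$ are bounded by
$3\eps(b\rho)^l\prod_{j<l}(1+b\beta_j/\rho)\le\beta_l$. The gain of a register
is one half of the product of the tie probabilities above its leaf. It is
therefore at least
$\frac12\rho^h\prod_{l<h}(1-b\beta_l/\rho)\ge\rho^h/4$.
\end{proof}

\subsection{The Clique Tree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction to the circuit of Theorem~\ref{thm:tally}, with $m$ to
be chosen. The MAID is normalized, and its length is polynomial in $kQT$. It
is acyclic, since decisions have no parents and different layers meet only at
utility nodes.

Implement each flag by binary chance variables recording partial ANDs and
partial ORs. Implement the scan by variables $H_q$ with three values, which
record either that it has not stopped or the sign that it has chosen. A
register then has a path of cliques that visits $q=1,\dots,Q$ in order, visits
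the tests for $F_q$ one at a time, and ends with $\{H_Q,Z\}$. A clique at
position $q$ contains
\[
 A_{q-1},\ A_q,\ A_{q+1},\ A_{q+2},\ V_q,\ V'_q,\ H_{q-1},\ H_q,
\]
together with one test, two consecutive partial ANDs, and two consecutive
partial ORs.

For the averaging bus, concatenate the paths of all registers, layer by layer,
and add $O_{j-1},O_j$ to the cliques of the $j$th register of each layer. For
the majority bus, make one clique for each gate and its $b$ inputs, and
connect these as the gates are connected. Join the end of each register's path
to the clique containing its leaf, through a clique consisting of $Z,B,B'$ and
the leaf. Then join the roots of layers $1,\dots,T$ in a path.

In both cases, add $W_t$, $W_{t+1}$, and $W_1$ to every clique of layer $t$,
where $W_{T+1}=W_1$. Each bus occupies a subtree. The parents of a utility
node $W_tY_j/48$ lie together in a clique of the preceding layer. We obtain a
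path with constant clique size in the first case, and a tree with clique size
$O(2^b)$ in the second.

For $a=1$, use the averaging bus. Lemma~\ref{lem:decode} applies when
$\eps\le10^{-5}/k$. For $1<a<2$, use \eqref{eq:rho} to choose $b$ with
$b\rho^a\ge1$, and use the majority bus. Padding multiplies $k$ by at most
$b$, and $\rho^h\ge k^{-1/a}$. By Lemmas~\ref{lem:decode} and~\ref{lem:maj},
in either case there is $c=c(a)>0$ such that every $\eps$-equilibrium solves
the circuit whenever $m\le c\eps^{-a}$. Take
$m=\min(n,\lfloor c\eps^{-a}\rfloor)$, which is positive for small $\eps$.
Then $n/m=O(1+\eps^an)$, and the time bound follows.
\end{proof}

\section{Exploiting Structure}
\label{sec:upper}

We now show that the powers of $1/\eps$ in Corollary~\ref{cor:main} cannot be
raised beyond $1$ and $2$.

\begin{theorem}\label{thm:upper}
Fix $d$. In a normalized MAID with perfect recall and clique size at most $d$,
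an $\eps$-equilibrium can be found in time $(L/\eps)^{O(K)}$, where
$K=O(\eps^{-2})$. If the clique tree is a path, one can take
$K=O(\eps^{-1}\log^{2^d}(1/\eps))$.
\end{theorem}

The idea is to follow each possible deviation through only part of the tree,
so that at most $K$ deviations cross any edge.

\subsection{Strategy Representation and Messages}

By perfect recall, an agent's decisions and their parents lie in one clique.
The product of the agent's CPDs is a table on that clique, its \emph{strategy
factor}. Pure strategies give at most $M=2^d$ distinct tables, and we list
exactly $M$, with repetitions. By Kuhn's (1953) theorem, every mixture of
these tables is again a product of decision CPDs, which can be recovered by
summing and dividing entries. We may therefore work with mixed profiles $p$. A
\emph{deviation} $\alpha$ is an agent $i$ together with one of its pure
strategies, and $p_\alpha$ is the probability of that strategy. We write $P$
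for the distribution under $p$ and $P^\alpha$ for the distribution after the
deviation.

By duplicating cliques, we may assume that the tree has $\ell=O(L)$ nodes and
degree at most $3$, and that each node carries at most one chance CPD,
strategy factor, or utility node. A path remains a path. The node carrying an
agent's strategy factor is its \emph{home}. A node with no CPD or strategy
factor has factor $1$.

The \emph{message} $\mu_e$ on a directed edge is defined by the usual update:
multiply the factor at its tail by the other messages entering the tail, and
sum out the variables outside $S_e$. The factor at a node, times all entering
messages, is the marginal of $P$ on that clique. We will use the following
fact.
\begin{quote}
$(*)$ A product of CPDs of distinct variables, summed over some of those
variables, is at most $1$.
\end{quote}
To see this, bound the CPDs of the unsummed variables by $1$ and sum the rest
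in reverse topological order. In particular, messages have entries in $[0,1]$.

\begin{lemma}\label{lem:stable}
Suppose that vectors $\tilde\mu_f$, given on $e$ and on all edges upstream of
$e$, satisfy the updates for some profile with entrywise error at most
$\zeta\le1/(4\ell^2d^3)$. Then
$\|\tilde\mu_e-\mu_e\|_\infty\le2\ell d\zeta$.
\end{lemma}

\begin{proof}
Use induction from the leaves. An update has at most two incoming messages.
Expand it about the exact messages. The error on an edge $f$ is then a linear
function of the incoming errors, plus a remainder $r_f$ of norm at most
$\zeta+d(2\ell d\zeta)^2\le2\zeta$. Unrolling gives
$\tilde\mu_e-\mu_e=\sum_f\Lambda_{ef}r_f$, with at most $\ell$ terms, where
$\Lambda_{ef}$ is the exact transfer matrix from $f$ to $e$.

A nonzero entry of $\Lambda_{ef}$ is obtained by fixing $S_e$ and $S_f$,
multiplying the factors at the nodes behind $e$ but not behind $f$, and summing
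out the other variables of those nodes. These variables occur nowhere else, so
their CPDs are in the product. By $(*)$, the entry is at most $1$. Since
$\Lambda_{ef}$ has at most $d$ columns, the bound follows.
\end{proof}

\subsection{Pivotal Deviations}

Let $I_e(\alpha)$ be the total variation distance between the marginals of
$P^\alpha$ and $P$ on $S_e$. Put $\gamma=\eps/(2M)$, and call $\alpha$
\emph{pivotal} at $e$ if $p_\alpha I_e(\alpha)>\gamma/2$.

For paths we use the first-level case of a theorem of Chattopadhyay, Hatami,
Reingold, and Tal (2018). If $f:\{\pm1\}^k\to\{0,1\}$, with $k\ge2$, is
computed by an oblivious read-once branching program of width $w$, then, for
uniform $z$ and an absolute constant $C_0$,
\begin{equation}\label{eq:chrt}
 \sum_{j=1}^k\bigl|\E[f(z)z_j]\bigr|\le(C_0\log k)^w .
\end{equation}

\begin{lemma}\label{lem:pivot}
For every profile, at most $K$ deviations are pivotal at any edge, with $K$ as
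in Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
For an assignment $x$ to $S_e$, let $f_x$ be the probability of $x$ as a
function of the agents' pure strategies. These strategies are independent, so
the centered functions of different agents' strategies form orthogonal
subspaces. Bessel's inequality gives
\[
 \sum_\alpha p_\alpha\bigl(P^\alpha(x)-P(x)\bigr)^2\le\E f_x^2\le P(x).
\]
Summing over $x$ and applying Cauchy--Schwarz yields
$\sum_\alpha p_\alpha I_e(\alpha)^2\le d/4$. Each pivotal deviation
contributes more than $\gamma^2/4$, so there are at most $d/\gamma^2$ of them.

Now let the tree be a path, and suppose that $k\ge2$ agents have a pivotal
deviation at $e$. For each such agent $i$, choose one such $\alpha$ and define
\[
 p_i^{\pm}=p_i\pm p_\alpha(\mathbf 1_\alpha-p_i),
\]
where $\mathbf 1_\alpha$ is the pure strategy. Both are probability vectors,
and their average is $p_i$. Let $F_x(z)$ be the probability of $x$ when these
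agents play $p_i^{z_i}$ and the rest follow $p$. By multilinearity,
$\E[F_x(z)z_i]=p_\alpha(P^\alpha(x)-P(x))$.

Independently draw a deterministic CPD for each chance variable, a pure
strategy for each remaining agent, and a pure strategy from each $p_i^+$ and
$p_i^-$, so that each table has its original expectation. This expresses $F_x$
as an average of Boolean functions of $z$. Each of them is computed by passing
messages along the path, with the indicator of $S_e=x$ as an extra factor. The
entries of these messages are integers, and by $(*)$ they are $0$ or $1$. The
bit $z_i$ is read only at the home of $i$. We thus have branching programs of
width at most $2^d$. Averaging \eqref{eq:chrt} and summing over $x$ gives
$k\gamma\le d(C_0\log k)^{2^d}$. Hence
$k=O(\gamma^{-1}\log^{2^d}(1/\gamma))$, and there are at most $Mk$ pivotal
deviations.
\end{proof}

\subsection{Certifying an Equilibrium}

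Let $g_\alpha$ be the change in agent $i$'s payoff under its deviation
$\alpha$. A \emph{region} for $\alpha$ is a subtree $R$ containing the home of
$i$. For an edge $e$ leaving $R$, let $w_i(e)$ be the sum of $w_U$ over the
utility nodes of $i$ beyond $e$. Define
\begin{equation}\label{eq:est}
 \hat g_\alpha=\sum_{U\text{ of }i\text{ in }R}
   \bigl(\E_{P^\alpha}U-\E_PU\bigr)
   +\sum_{e\text{ leaving }R}w_i(e)\,I_e(\alpha).
\end{equation}
The deviation changes no factor beyond such an edge $e$, and so does not
change the conditional distribution there given $S_e$. The expectation of a
utility node $U$ beyond $e$ therefore changes by at most $w_UI_e(\alpha)$. By
normalization,
\begin{equation}\label{eq:sand}
 g_\alpha\le\hat g_\alpha\le g_\alpha+2\max_{e\text{ leaving }R}I_e(\alpha),
\end{equation}
where an empty maximum is $0$.

\begin{lemma}\label{lem:cert}
There are a profile and a region for each deviation such that
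$\hat g_\alpha\le\eps/2$ for all $\alpha$, and each edge lies in at most $K$
regions.
\end{lemma}

\begin{proof}
We use the logarithmic perturbation of Harsanyi (1973). Let $v_\alpha(p)$ be
agent $i$'s payoff after deviation $\alpha$. Map $p$ to the profile with
entries $\gamma/(\nu_i-v_\alpha(p))$. Here $\nu_i$ is the unique number,
larger than all of agent $i$'s values $v_\alpha(p)$, that makes its entries
sum to $1$. This map is continuous, so it has a fixed point $p$. At that point
$v_\alpha=\nu_i-\gamma/p_\alpha$, and agent $i$'s payoff is $\nu_i-\gamma M$.
Thus
\[
 g_\alpha=\eps/2-\gamma/p_\alpha .
\]
Let the region of $\alpha$ consist of the nodes reachable from the home along
edges at which $\alpha$ is pivotal. Every edge leaving it has
$2I_e(\alpha)\le\gamma/p_\alpha$. Now apply \eqref{eq:sand} and
Lemma~\ref{lem:pivot}.
\end{proof}

\subsection{Computation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
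We search for a rounded version of this certificate. Put $\zeta=c\eps/\ell^2$
and use a grid of step $c'\zeta$, where $1/c$ and $1/c'$ are large integers
depending on $d$. Label each home with a mixed strategy on the grid. Label
each edge with two \emph{ordinary} messages, one in each direction, and a list
of at most $K$ deviations. For each listed deviation, the label also contains
a message directed away from its home and a \emph{subtotal}. Message entries
are grid points in $[0,1]$, and subtotals are grid points in $[-1,1]$.

Say that $\alpha$ is \emph{present} at a node if the node is its home, or if
$\alpha$ is listed on the edge toward its home. At such a node, the
\emph{data of $\alpha$} are the factor and the entering ordinary messages,
with one replacement. At the home, the factor is replaced by the pure
strategy. Elsewhere, the message from the direction of the home is replaced by
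that of $\alpha$. We impose three conditions at each node.
\begin{enumerate}
\item Each outgoing ordinary message satisfies its update to within $\zeta$.
\item If $\alpha$ is listed on an edge leading away from its home, then it is
present at the node, and its message is within $\zeta$ of the update computed
from its data.
\item For each present $\alpha$, evaluate the local terms of \eqref{eq:est}
from the labels. These are the term for a utility node of its agent at this
node, if any, and the terms for the edges away from its home that do not list
it. Add the subtotals on the edges away from its home that do list it. At the
home, the result must be at most $3\eps/4$. Elsewhere, it must be within
$\zeta$ of the subtotal on the edge toward the home.
\end{enumerate}
Every expression here is Lipschitz in the labels, with a constant depending
only on $d$. Rounding the strategies, exact messages, and exact subtotals of
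Lemma~\ref{lem:cert} therefore gives a valid labeling.

Conversely, a valid labeling specifies a profile. By condition 2, the nodes at
which $\alpha$ is present form a region. Lemma~\ref{lem:stable} applies to the
ordinary messages. It also applies to the messages of $\alpha$, because
messages that do not come from the direction of its home are unaffected by the
deviation. Each local term is thus accurate to $O(\ell\zeta)$. Summing over
the region gives
$g_\alpha\le\hat g_\alpha\le3\eps/4+O(\ell^2\zeta)\le\eps$, so the profile is
an $\eps$-equilibrium.

An edge has $(L/\eps)^{O(K)}$ possible labels, and each condition involves one
node and at most three edges. Dynamic programming from the leaves finds a
valid labeling in the stated time.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:disc}

\subsection{Related Work on Graphical Games}

Dynamic programming over discretized strategies is due to Kearns et al.\
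(2001), and was extended by Ortiz and Irfan (2016), among others. Elkind et
al.\ (2006) proved exact equilibria PPAD-hard at constant pathwidth, and
Deligkas, Fearnley, and Savani (2020) did so for polymatrix games on trees.
These are the closest lower bounds that we know, and they concern games with
fully polynomial approximation schemes. The recent width-based lower bounds of
Lampis and Lu (2026) concern the existence of pure equilibria.

Our reduction borrows several devices from work on PPAD. The agents $B,B'$
form a copying gadget of the kind used by Daskalakis, Goldberg, and
Papadimitriou (2009). Evaluating a circuit at several shifted points, and
trading dimension against grid size, follow that paper and Chen, Deng, and
Teng (2009). Three-valued gates and unary coordinates appear in the
Pure-Circuit reduction of Deligkas, Fearnley, Hollender, and Melissourgos
(2022). Our labeling is a variant of the path embedding of Hirsch,
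Papadimitriou, and Vavasis (1989); see also Rubinstein (2016).

A recent preprint (OpenAI, 2026) gives a quasilinear reduction from \eol{} to
generalized circuits. We do not use it. Placing the gates of such a circuit
directly on a bus forces $\eps$ to shrink as the circuit grows. It is the
register of Section~\ref{sec:games} that allows $\eps$ to stay fixed.

\subsection{Related Work on MAIDs}

BSK proved that detecting a second equilibrium is NP-hard for MAIDs with
bounded families, without a bound on the cliques. Fox et al.\ (2023) studied
best responses and equilibrium verification, including under imperfect recall
and bounded treewidth. They also computed a form of correlated equilibrium in
polynomial time under bounded treewidth and sufficient recall. For a single
agent, Mau\'a et al.\ (2012) obtained a fully polynomial approximation scheme
with bounded treewidth and bounded domains. Corollary~\ref{cor:main} rules out
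an extension of that guarantee to Nash equilibria, unless PPAD is tractable.

The principle that few agents can be pivotal for a common outcome appears in
the work of Al-Najjar and Smorodinsky (2000), and the first part of
Lemma~\ref{lem:pivot} is a version of it. The limited ability of a path to
amplify influence is the subject of the coin problem of Brody and Verbin
(2010).

\subsection{Conclusion and Further Work}

Under Hypothesis~\ref{hyp:exp}, no choice of perturbation ray, initialization,
or path-following rule can turn the polynomial cost of a BSK step into a total
cost of $f(\eps)L^{O(1)}$ on MAIDs with bounded cliques. This applies to the
constrained equilibria that BSK compute: in our games, an equilibrium in which
each action is required to have probability at least $\eps$ is an
$\eps$-equilibrium.

The proofs also show what additional structure helps. Suppose that each edge
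of the tree in Section~\ref{sec:upper} separates only boundedly many agents
from any of their own utility nodes, as can be arranged for the chain and road
MAIDs tested by BSK. Take an exact equilibrium, and let each region span its
agent's home and utility nodes. This is a certificate with $K=O(1)$, so the
same dynamic program runs in time polynomial in $L$ and $1/\eps$.

Two gaps remain. For paths, our bounds on the exponent differ by a power of
$\log(1/\eps)$. For trees, the lower bound approaches $\eps^{-2}$ only as $d$
grows, and we have not determined the power of $1/\eps$ for a particular $d$.

\appendix
\section{Table of Notation}
\label{app:not}
\begin{center}
\begin{tabular}{|c|l|}
\hline
$L$, $d$, $\ell$ & input length, clique size, number of cliques\\
$n$, $\sigma$ & width and length of an \eol{} instance\\
$T$, $k$, $Q$ & layers, registers per layer, cells per register\\
$A_q$, $x_q$ & decision of a cell and its mean\\
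$Z$, $W_t$ & output of a register, bus of a layer\\
$b$, $h$, $\rho$ & arity, height, and tie probability of the majority bus\\
$\alpha$, $p_\alpha$, $g_\alpha$ & a deviation, its probability, its change in payoff\\
$S_e$, $I_e(\alpha)$ & a separator, the influence of $\alpha$ on it\\
$K$ & bound on the number of deviations followed across an edge\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:tally}}
\label{app:proof}

We first embed \eol{} in a grid of dimension $O(m)$, and then search that grid
with a tally circuit. Put $s=\lceil n/m\rceil$ and $N=2m+3$; in this appendix,
$B=2^s$. After adding isolated vertices, we identify the vertices with
$\{0,\dots,B-1\}^m$.

A \emph{cluster} is a nonempty set of grid points whose indices differ by at
most $1$ in every coordinate. It is \emph{balanced} for a labeling $\lambda$
if every component $\lambda_i$ takes both signs on it.

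\begin{lemma}\label{lem:label}
For some $D=2^r$ with $r=2s+O(1)$, there is a labeling
$\lambda:\{0,\dots,D-1\}^N\to\{+,-\}^N$ with the following properties.
\begin{enumerate}
\item The component $\lambda_i$ is $+$ when coordinate $i$ is $0$, and $-$
when it is $D-1$.
\item Any point of a balanced cluster yields a solution of \eol{} in
polynomial time.
\item A straight-line program for $\lambda$ with $O(n)$ bits of memory can be
constructed in time $(\sigma B)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Spread the grid evenly over $[-2B,2B]^N$, with spacing at most $\omega/B$ for
a sufficiently small absolute constant $\omega$. Write a point as $(z,y)$,
with $z\in\mathbb C$ and $y\in\mathbb R\times\mathbb R^m\times\mathbb R^m$.
Distances in $y$ are measured in the maximum norm.

\emph{Construction.} The coordinate $z$ is a clock, and one turn of it
traverses one edge. For $z\ne0$, project $z$ radially onto the square
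$|\re z|+|\im z|=1$. Let $\phi\in[0,1)$ be the fraction of the perimeter
covered counterclockwise from $1$ to the projection. Thus $\phi>1/2$ exactly
when $\im z<0$. For an edge $u\to v$, define the \emph{strand}
\[
 c_{uv}(z)=\begin{cases}
 (1,\ u,\ u+2\phi(v-u))&\text{if }\phi\le1/2,\\
 (1,\ u+(2\phi-1)(v-u),\ v)&\text{if }\phi>1/2.
 \end{cases}
\]
Put $\kappa=1/200$. Let $\tau(z)$ equal $1$ for $|z-1|\le2\kappa$, equal $0$
for $|z-1|\ge6\kappa$, and be affine in $|z-1|$ in between. The \emph{ramp}
$c_0(z)=(\tau(z),0,0)$ will lead into the edge leaving $0$.

Let $\Gamma(z)$ consist of all the points $c_{uv}(z)$, together with $c_0(z)$
if $\im z<0$. Put $\Gamma(0)=\emptyset$. Distinct points of $\Gamma(z)$ are at
distance at least $1$, because either endpoint determines an edge and no edge
enters $0$.

A point $(z,y)$ has \emph{type $0$} if $\|y\|\le1/2$. Otherwise it has
\emph{type $+$} if some point of $\Gamma(z)$ is within $1/8$ of $y$, and
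\emph{type $-$} if none is. Define
\begin{align*}
 \Phi(z,y)&=\begin{cases}
 1-z&\text{for type }0,\\
 z\,(1-|z|\pm\mathrm i\kappa)&\text{for type }\pm,
 \end{cases}\\
 \Psi(z,y)&=\begin{cases}
 c-y&\text{if }|z|\ge1/2\text{ and }c\in\Gamma(z)\text{ is within }1/4\text{ of }y,\\
 c_0(z)-y&\text{otherwise}.
 \end{cases}
\end{align*}
The label $\lambda$ is the vector of signs of $(\re\Phi,\im\Phi,\Psi)$, with
zero counted as $+$.

\emph{Property 1.} The strands and the ramp have coordinates in $[0,B]$, so
$\Psi$ points inward on the faces of the box. On a face belonging to $z$, the
vector $1-z$ points inward. The inward component of $z(1-|z|)$ is at least
$2B$ there, and the term $\pm\mathrm i\kappa z$ changes it by at most
$2B\kappa$.

\emph{Property 2.} Fix a balanced cluster. We use the following observation
repeatedly: if $\Phi$ or $\Psi$ varies by $O(\omega)$ on the cluster, then its
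norm is $O(\omega)$ there, since each component takes both signs.

Suppose first that some point has type $0$. Every point of the cluster then
has $\|y\|<3/4$, and so is more than $1/4$ from all strands. Hence
$\Psi=c_0(z)-y$ throughout, and $y=c_0(z)+O(\omega)$. In particular
$\tau(z)\le1/2+O(\omega)$, so $|z-1|\ge3\kappa$. By the observation, $\Phi$
cannot equal $1-z$ throughout, and some point has $\|y\|>1/2$. It follows that
$\tau(z)=1/2+O(\omega)$ and $|z-1|=4\kappa+O(\omega)$.

Write $z=1+\xi+\mathrm i\eta$. A point of the cluster that is not of type $0$
has type $+$ exactly when $\eta<0$. Since $|z-1|\le5\kappa$,
\[
 \bigl|z(1-|z|\pm\mathrm i\kappa)-(-\xi\pm\mathrm i\kappa)\bigr|
 \le 5\kappa\cdot6\kappa+\eta^2\le55\kappa^2<\kappa/2 .
\]
If $|\xi|\ge\kappa$ at some point, then $\re\Phi$ has the sign of $-\xi$, and
this sign is constant on the cluster. Otherwise $|\eta|\ge3\kappa$ throughout,
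and $\im\Phi$ has the constant sign of $-\eta$. Both alternatives contradict
balance. Thus no point has type $0$.

If $|z|<1/4$ at some point, then $\Psi=-y$ throughout, contrary to the
observation. So $|z|\ge1/4$ everywhere. Each of the two expressions
$z(1-|z|\pm\mathrm i\kappa)$ has modulus at least $\kappa/4$ and varies by
$O(\omega)$ on the cluster. Hence both types $+$ and $-$ occur. If
$||z|-1|\ge3\kappa/2$ at some point, the angle between the two expressions is
at most $2\arctan(2/3)<70^\circ$ there. All values of $\Phi$ then lie in a
sector of angle less than $90^\circ$. Such a sector avoids one of the two
axes, contradicting balance. Therefore $||z|-1|<3\kappa/2$ throughout.

Choose a point $(z^*,y^*)$ of type $+$, and $c^*\in\Gamma(z^*)$ within $1/8$
of $y^*$. We claim that it is impossible to select, at every point of the
cluster, an element $c(z)\in\Gamma(z)$ with $c(z)=c^*+O(\omega)$. Such a
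selection would give $\Psi=c(z)-y$ throughout, and hence
$\|\Psi\|=O(\omega)$. But $\|c(z)-y\|>1/8$ at a point of type $-$.

Say that the cluster \emph{straddles} if $\re z>0$ on it and it has both a
point with $\im z<0$ and a point with $\im z\ge0$. Suppose that it does not.
If $c^*$ lies on a strand, that strand is a selection, because $\phi$ varies
by $O(\omega/B)$. If $c^*$ lies on the ramp, then $\tau(z^*)\ge3/8$. In that
case $z^*$ is near $1$, so $\im z<0$ throughout, and the ramp is a selection.

The cluster therefore straddles. On it we have $|z-1|\le2\kappa$, so the ramp
equals $(1,0,0)$, and $c^*=(1,v,v)+O(\omega)$ for a non-isolated vertex $v$.
If $v$ is not a solution, then it has an outgoing edge, and it either has an
incoming edge or equals $0$. The outgoing strand for $\im z\ge0$, with the
incoming strand or the ramp for $\im z<0$, would be a selection. So $v$ is a
solution. It is obtained by rounding the middle block of $y$ at any point of
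the cluster.

\emph{Property 3.} To find the only strand that can be within $1/4$ of $y$,
round the middle block if $\phi\le1/2$ and the last block otherwise. A
constant number of calls to $\mathsf S$ and $\mathsf P$ finds and verifies the
corresponding edge. Each norm comparison is a conjunction over coordinates.
Each remaining step is a function of $O(s)$ bits, namely $z$, one coordinate
of $y$, one digit of each endpoint, and constantly many control bits. Its
table can be computed in time $B^{O(1)}$, since only rational arithmetic and
comparisons with square roots occur. A program evaluates each bit of the table
in disjunctive normal form, using $B^{O(1)}$ instructions and constant extra
memory. Branches are handled by computing both alternatives and selecting one.
The total memory is $O(Nr+n)=O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tally}]
We describe a register by the votes of its cells. A single input stands for
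three copies of itself, and unspecified votes are the constant $-$. Say that a
register is \emph{at least $u$} if its first $u$ cells are $+$, and \emph{at
most $u$} if all its cells after the $u$th are $-$. Let $X$ be a register and
$\beta$ a cell of the preceding layer. By (R2), the following operations each
take one layer.
\begin{itemize}
\item \emph{Copy.} Cell $q$ has vote $X_q$. The properties of being at least
$u$ and at most $u$ are preserved.
\item \emph{Gate.} Cell $1$ has any three inputs. With constants and negation,
this computes AND, OR, and NOT of cells that are not $\bot$.
\item \emph{Append a low bit.} This is Example~\ref{ex:push}.
\item \emph{Remove the high bit.} Suppose that $X$ holds $u<D$. Its high bit
is the cell $X_{D/2}$. For $1\le q<D/2$, give cell $q$ the vote
$\maj(X_q,\neg X_{D/2},X_{D/2+q})$. This equals $X_q$ if $u<D/2$ and
$X_{D/2+q}$ otherwise, so the new register holds $u\bmod(D/2)$.
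\item \emph{Count.} Cell $q$ has vote $\maj(X_{q-1},X_q,\beta)$. Let $u<Q$. If
$X$ is at least $u$, the result is at least $u$, and is at least $u+1$ when
$\beta=+$. If $X$ is at most $u$, the result is at most $u+1$, and is at most
$u$ when $\beta=-$.
\end{itemize}
Saving and removing the high bit of an $r$-bit word, and then appending it,
rotates the word. Any bit of the word can thus be read or overwritten in
$O(r)$ layers, while other registers are copied. The memory of the program for
$\lambda$ fits in $O(m)$ words. Hence $O(m)$ registers and $(\sigma B)^{O(1)}$
layers evaluate $\lambda$ correctly, provided that the $N$ input registers
hold integers below $D$.

Put $J=2N+1$ and $Q=2JD$. Layer $1$ contains \emph{position registers}
$X^1,\dots,X^N$, which are copied through all later layers, and $N$ counters
holding $0$. There follow $J$ rounds, numbered $t=0,\dots,J-1$. Each round
resets the working memory with constant votes. It loads input register $i$ by
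giving cell $q$ the vote
\[
 X^i_{2Jq-2t},\qquad 1\le q\le D-1 .
\]
It then evaluates $\lambda$ and applies Count to counter $i$ with the $i$th
output bit. To close the cycle, every cell of $X^i$ in layer $1$ takes as its
vote cell $N+1$ of counter $i$ in the last layer. The circuit has the required
size and $O(m)$ registers per layer.

Consider any solution, and let $j_i$ be the index that (R1) provides for $X^i$
in layer $1$. Call a round \emph{good} if, for every $i$, it reads neither
cell $j_i$ nor cell $j_i+1$ of $X^i$. The indices $2Jq-2t$ are even and
distinct, so each $i$ spoils at most one round. At least $N+1$ rounds are
therefore good. In a good round, input register $i$ holds
\[
 \bigl|\{q:1\le q\le D-1,\ 2Jq<j_i+2t\}\bigr| .
\]
Since $2t$ varies by less than $2J$, the points evaluated in the good rounds
form a cluster.

Suppose that $\lambda_i=+$ on this whole cluster. Counter $i$ ends at least
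$N+1$, so (R2) makes every cell of $X^i$ equal to $+$. Every point of the
cluster then has coordinate $i$ equal to $D-1$, where $\lambda_i=-$. This is a
contradiction. Suppose instead that $\lambda_i=-$ on the whole cluster. At
most $N$ rounds are not good, so counter $i$ ends at most $N$. Every cell of
$X^i$ is then $-$, and coordinate $i$ is $0$, where $\lambda_i=+$. This too is
a contradiction. The cluster is therefore balanced, and
Lemma~\ref{lem:label} gives a solution of \eol.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Al-Najjar, N., \& Smorodinsky, R. (2000). Pivotal players and the
characterization of influence. \emph{Journal of Economic Theory}, 92.
\item Babichenko, Y., Papadimitriou, C., \& Rubinstein, A. (2016). Can almost
everybody be almost happy? In \emph{Proc.\ ITCS}.
\item Ben-Or, M., \& Linial, N. (1985). Collective coin flipping, robust
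voting schemes and minima of Banzhaf values. In \emph{Proc.\ FOCS}.
\item Blum, B., Shelton, C. R., \& Koller, D. (2006). A continuation method
for Nash equilibria in structured games. \emph{Journal of Artificial
Intelligence Research}, 25, 457--502. arXiv:1110.5886.
\item Brody, J., \& Verbin, E. (2010). The coin problem and pseudorandomness
for branching programs. In \emph{Proc.\ FOCS}.
\item Chattopadhyay, E., Hatami, P., Reingold, O., \& Tal, A. (2018). Improved
pseudorandomness for unordered branching programs through local monotonicity.
In \emph{Proc.\ STOC}.
\item Chen, X., Deng, X., \& Teng, S.-H. (2009). Settling the complexity of
computing two-player Nash equilibria. \emph{Journal of the ACM}, 56.
\item Daskalakis, C., Goldberg, P., \& Papadimitriou, C. (2009). The
complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing},
39.
\item Deligkas, A., Fearnley, J., Hollender, A., \& Melissourgos, T. (2022).
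Pure-Circuit: Tight inapproximability for PPAD. arXiv:2209.15149.
\item Deligkas, A., Fearnley, J., \& Savani, R. (2020). Tree polymatrix games
are PPAD-hard. In \emph{Proc.\ ICALP}.
\item Elkind, E., Goldberg, L. A., \& Goldberg, P. (2006). Nash equilibria in
graphical games on trees revisited. In \emph{Proc.\ ACM EC}.
\item Fox, J., MacDermott, M., Hammond, L., Harrenstein, P., Abate, A., \&
Wooldridge, M. (2023). On imperfect recall in multi-agent influence diagrams.
arXiv:2307.05059.
\item Harsanyi, J. (1973). Oddness of the number of equilibrium points: A new
proof. \emph{International Journal of Game Theory}, 2.
\item Hirsch, M., Papadimitriou, C., \& Vavasis, S. (1989). Exponential lower
bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5.
\item Kearns, M., Littman, M., \& Singh, S. (2001). Graphical models for game
theory. In \emph{Proc.\ UAI}.
\item Koller, D., \& Milch, B. (2001). Multi-agent influence diagrams for
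representing and solving games. In \emph{Proc.\ IJCAI}.
\item Kuhn, H. (1953). Extensive games and the problem of information. In
\emph{Contributions to the Theory of Games II}.
\item Lampis, M., \& Lu, Y. (2026). Pure Nash equilibria in graphical games of
bounded width revisited. arXiv:2607.07627.
\item Mau\'a, D., de Campos, C., \& Zaffalon, M. (2012). The complexity of
approximately solving influence diagrams. arXiv:1210.4890.
\item OpenAI (2026). The PCP-for-PPAD conjecture: A quasilinear reduction.
Preprint, github.com/openai/math.
\item Ortiz, L., \& Irfan, M. (2016). FPTAS for mixed-strategy Nash equilibria
in tree graphical games and their generalizations. arXiv:1602.05237.
\item Rubinstein, A. (2016). Settling the complexity of computing approximate
two-player Nash equilibria. In \emph{Proc.\ FOCS}. arXiv:1606.04550.
\end{list}

\end{document}
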